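# LoRA vs. Full Fine-Tuning: A Square-Root Law for Efficient Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) should generalize better than full fine-tuning (FFT) when the task shift has low rank. We determine how much of this advantage a polynomial-time algorithm can obtain. We consider a $d\times d$ layer of a linearized network, a shift of rank $r$, and $n$ Gaussian samples whose covariance has condition number $K$. The exact LoRA minimizer has excess risk about $rd/n$, FFT has $d^2/n$, and LoRA with weight decay has $Krd/n$. We give a convex estimator with excess risk $\sqrt K\,rd/n$, valid when the problem is overdetermined or the covariance is known.

Assuming that a planted solution of random quadratic equations is hard to detect, we prove lower bounds for all polynomial-time estimators, whatever the rank of their output. For $r=d^{o(1)}$ they are tight up to a factor $d^{o(1)}$. The square root cannot be improved, and FFT is optimal once $K\ge d^2$. In the underdetermined regime with unknown covariance, linear dependence on $K$ is necessary. If conditioning is assumed only on low-rank matrices, the best efficient risk jumps from $d/n$ to $d^{2-o(1)}/n$ at an explicit constant.

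## 1 Introduction

Large pre-trained models are usually adapted to a new task from little labeled data. Full fine-tuning updates every entry of a weight matrix, whereas LoRA [11] learns an update of small rank. LoRA was designed to save memory, but it also has fewer parameters to estimate, so it may generalize better.

Zindari, Mulayoff and Stich [22] made this precise for multivariate linear regression. For a $d\times d$ map and a shift of rank $r$, they obtain a variance of order $rd/n$ for LoRA in the overdetermined regime, against $d^2/n$ for FFT. Their analysis rests on a closed form: after whitening the inputs, LoRA is a truncated singular value decomposition of FFT. They propose the neural tangent kernel (NTK) regime as the route to nonlinear models.

In that regime the features are gradients [12, 17], and their covariance is a general operator on matrices. Whitening no longer preserves rank, and the closed form disappears. The global minimizer of the LoRA objective still has risk about $rd/n$, but this helps only if a comparably good update can be computed. We therefore ask when any efficient method can beat FFT, and by how much.

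The table gives the answer in terms of the condition number $K$ of the feature covariance. It lists worst-case excess risks for unit noise, at most unit signal and $r=d^{o(1)}$. Entries are capped at one and hold up to factors $d^{o(1)}$.

| Method | Excess risk |
|---|---|
| FFT | $d^2/n$ |
| Exact LoRA, unlimited time | $rd/n$ |
| Best efficient method, $n\ge16d^2$ or covariance known | $\min\{\sqrt K\,rd,\ d^2\}/n$ |
| Best efficient method, $n\le d^{2-\Omega(1)}$ and covariance unknown | $Krd/n$ |

The upper bounds are unconditional. The lower bounds assume hardness of a detection problem of the kind studied by Hsieh and Kothari [10].

Sec. 2 introduces the model and the hardness assumption. Sec. 3 treats the overdetermined and underdetermined regimes, and then conditioning restricted to low-rank matrices. Sec. 4 discusses earlier work. Proofs are in the appendix.

## 2 Problem setting and preliminaries

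Linearize a network $f$ in one $d\times d$ layer around its pre-trained value $W_0$. An input $x$ gives the feature matrix $X=\nabla_Wf(x;W_0)$, and an update $\Delta$ changes the output by $\langle X,\Delta\rangle=\operatorname{Tr}(X^\top\Delta)$. After subtracting the pre-trained prediction, we model the data as $n$ independent pairs
$$y_i=\langle X_i,\Delta^\star\rangle+\varepsilon_i,\qquad X_i\sim\mathcal N(0,\Sigma),\quad \varepsilon_i\sim\mathcal N(0,\sigma^2),$$
where $\sigma>0$ and the noise is independent of the features. The excess risk of an update is
$$\mathcal E(\Delta)=\|\Delta-\Delta^\star\|_\Sigma^2,\qquad \|h\|_\Sigma^2:=\langle h,\Sigma h\rangle .$$

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\sigma_i(\cdot)$ for singular values. On vectors, $\|\cdot\|$ is the Euclidean norm. The operator $H\otimes H$ maps $h$ to $\langle H,h\rangle H$. Constants $C,c$ and those in $\lesssim$ are absolute. "With high probability" means with probability at least $1-Ce^{-cd}$.

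Our main assumption is that, for some $K\ge2$,
$$K^{-1}\|h\|_F^2\le\|h\|_\Sigma^2\le\|h\|_F^2\quad\text{for all }h.\tag{G$_K$}$$
We also consider its restricted version,
$$\|h\|_\Sigma^2\le\|h\|_F^2\ \text{ if }\operatorname{rank}h=1,\qquad \|h\|_\Sigma^2\ge\kappa^{-1}\|h\|_F^2\ \text{ if }\operatorname{rank}h\le R.\tag{R$_{\kappa,R}$}$$
Condition (G$_K$) implies (R$_{K,R}$) for every $R$.

Any known invertible substitution $\Delta\mapsto L\Delta L'$ preserves rank and may be applied first. For the risk studied in [22], such a substitution removes the ill-conditioning entirely. Thus $K$ measures the departure from that setting.

### 2.1 Full fine-tuning

The FFT update $\widehat\Delta_{\rm FFT}$ is the least-squares solution of minimum norm. The following formula is classical; see [22] for a proof.

**Proposition 1 (FFT excess risk).** *If $\Sigma\succ0$ and $n>d^2+1$, then $\mathbb E\,\mathcal E(\widehat\Delta_{\rm FFT})=\sigma^2d^2/(n-d^2-1)$. For singular $\Sigma$, replace $d^2$ by the rank of $\Sigma$.*

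### 2.2 LoRA fine-tuning

The exact LoRA update $\widehat\Delta_{\rm LoRA}$ minimizes the training error over matrices of rank at most $r$. A standard covering argument shows that conditioning hardly affects it (App. II).

**Proposition 2 (Exact LoRA).** *Assume* (R$_{\kappa,2r}$) *and $\operatorname{rank}\Delta^\star\le r$. If $n\ge Crd\log(er\kappa)$, then with high probability*
$$\mathcal E(\widehat\Delta_{\rm LoRA})\lesssim\sigma^2\,\frac{rd\log(er\kappa)}n .$$

The usual tractable substitute is LoRA with wide factors and weight decay. Since $\min_{BA=\Delta}\frac12(\|A\|_F^2+\|B\|_F^2)=\|\Delta\|_*$, its solution is
$$\widehat\Delta_\lambda\in\arg\min_\Delta\ \frac1{2n}\sum_i(y_i-\langle X_i,\Delta\rangle)^2+\lambda\|\Delta\|_* .$$

### 2.3 Efficient estimators

An *efficient estimator* is a randomized polynomial-time algorithm that maps the sample to a matrix of any rank. We use real arithmetic, and count Gaussian sampling, eigendecomposition and semidefinite programming as polynomial-time operations.

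In lower bounds, $n=n(d)\ge d$ and $K=K(d)$ are polynomially bounded and efficiently computable. An estimator *has risk at least $b$ on a class* if, for each large $d$, the class contains an instance on which $\mathcal E\ge b$ with probability $1-o(1)$. Let $\mathcal C(K,r)$ be the class defined by (G$_K$), $\operatorname{rank}\Delta^\star\le r$, $\sigma=1$ and $\|\Delta^\star\|_\Sigma\le1$.

**Hypothesis Q (Planted quadratic equations).** Fix $\zeta>0$ and let $N=\lfloor d^{2-\zeta}\rfloor$. Consider two laws for $d\times d$ matrices $G_1,\dots,G_N$.

- *Null:* all entries are independent standard Gaussians.
- *Planted:* draw a uniform unit vector $s\in\mathbb R^d$ and put $\theta=ss^\top$. Given $s$, the $G_t$ are independent centered Gaussians with covariance $\mathrm{Id}-(1-d^{-6})\,\theta\otimes\theta$.

For every fixed $\zeta$, the acceptance probabilities of any polynomial-time test under the two laws differ by $o(1)$.

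In the planted case, $s$ solves the equations $s^\top G_ts=0$ up to noise of size $d^{-3}$. Hsieh and Kothari [10] prove low-degree and degree-four sum-of-squares lower bounds for random quadratic systems with nearly $d^2$ equations. For completeness, App. I verifies the low-degree bound for our exact formulation.

**Proposition 3 (Low-degree evidence).** *If $\ell\le N$ and $\ell N=o(d^2)$, then every polynomial $f$ of degree at most $\ell$ satisfies $|\mathbb E_{\rm planted}f-\mathbb E_{\rm null}f|\le o(1)\sqrt{\operatorname{Var}_{\rm null}f}$.*

## 3 Excess risk analysis

### 3.1 Overdetermined regime

We start with the baseline. The upper bound below is standard [19]. The converse shows that tuning the weight decay cannot improve it (App. II).

**Proposition 4 (LoRA with weight decay).** *Assume* (G$_K$)*, $\operatorname{rank}\Delta^\star\le r$ and $n\ge CKrd$. For $\lambda=C\sigma\sqrt{d/n}$, with high probability $\mathcal E(\widehat\Delta_\lambda)\lesssim\sigma^2Krd/n$.*

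*Conversely, let $K\le d$ and $n\ge16d^2$. There is an instance in $\mathcal C(K,1)$ on which, with high probability, $\mathcal E(\widehat\Delta_\lambda)\gtrsim Kd/n$ for all $\lambda\ge0$.*

To do better, we control the error both before and after multiplication by the covariance. Given a pilot estimate $\widetilde\Delta$ and an operator $S\succ0$, define the *two-sided selector*
$$\operatorname{Sel}(\widetilde\Delta,S,\lambda)\in\arg\min\Big\{\|\Delta\|_*:\ \|S(\widetilde\Delta-\Delta)\|\le\lambda,\ \ \|\widetilde\Delta-\Delta\|\le\sqrt K\,\lambda\Big\}.$$
This is a semidefinite program. With the FFT pilot and $S=\widehat\Sigma:=\frac1n\sum_iX_i\otimes X_i$, the first constraint alone gives the matrix Dantzig selector [6].

**Theorem 1 (Square-root law).** *Assume* (G$_K$) *and $n\ge16d^2$. Let $\lambda=C\sigma\sqrt{d/n}$ and $\widehat\Delta=\operatorname{Sel}(\widehat\Delta_{\rm FFT},\widehat\Sigma,\lambda)$. For every $\Delta^\star$, with high probability,*
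$$\mathcal E(\widehat\Delta)\le16\lambda\sum_i\min\{\sigma_i(\Delta^\star),\,2\sqrt K\lambda\}.$$
*In particular, if $\operatorname{rank}\Delta^\star\le r$, then*
$$\mathcal E(\widehat\Delta)\lesssim\sigma^2\,\frac{\sqrt K\,rd}n .$$
*The last bound also holds after truncating $\widehat\Delta$ to rank $r+\lceil\sqrt Kr\rceil$.*

The proof is in App. III. The output can thus be stored as a LoRA adapter. Its risk is below that of FFT whenever $K\ll(d/r)^2$, whereas the guarantee for weight decay needs $K\ll d/r$. No efficient method does substantially better (App. V).

**Theorem 2 (The square root is optimal).** *Assume Hypothesis Q and fix $\gamma>0$. Every efficient estimator, even one that is given $\Sigma$, has risk at least*
$$d^{-\gamma}\min\Big\{1,\ \frac{\sqrt K\,d}n,\ \frac{d^2}n\Big\}$$
*on $\mathcal C(K,1)$. This holds in both regimes.*

For $K\ge d^2$, knowing that the shift has rank one therefore gives no polynomial improvement over FFT. Exact LoRA improves on FFT by a factor of nearly $d$ on the same instances.

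The hard covariance has a strong eigenspace of dimension nearly $d^2$, and eigenvalue $1/K$ elsewhere. The shift places a fraction of about $K^{-1/2}$ of its squared Frobenius norm in the strong space. This choice puts both $\Delta^\star$ and $\Sigma\Delta^\star$ just below the noise levels in the selector's two constraints. The main step of the proof shows that the strong component then looks like an unstructured Gaussian vector to every efficient algorithm (Lemma 4).

The optimality of FFT for general covariances also follows from a different assumption. It is a noisy testing version of the conjectured hardness of clustering a Gaussian mixture with unknown covariance [7].

**Proposition 5 (A second source of hardness).** *Consider vectors in $\mathbb R^d$ whose projection on a hidden uniform direction is a random sign plus $\mathcal N(0,d^{-6})$ noise, and whose remaining coordinates are independent standard Gaussians. Suppose that, for every $\zeta>0$, polynomial-time tests have advantage $o(1)$ in distinguishing $\lfloor d^{2-\zeta}\rfloor$ such vectors from standard Gaussian ones. Then, for every $\gamma>0$, every efficient estimator given $\Sigma$ has risk at least $d^{2-\gamma}/n$ on the class of all rank-one instances with $\sigma=1$.*

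### 3.2 Underdetermined regime

For $n<d^2$ the sample covariance is singular. If $\Sigma$ is known, the square-root law survives (App. III).

**Theorem 3 (Known covariance).** *Assume* (G$_K$) *and $\operatorname{rank}\Delta^\star\le r$. Let $\ell\ge0$ be an integer with $n\ge C(\ell+1)\sqrt K\,rd$. Given $\Sigma$, an estimator that calls the selector $\ell+1$ times achieves*
$$\mathcal E(\widehat\Delta)\lesssim\frac{\sqrt K\,rd}n\Big(\sigma^2+2^{-\ell}\|\Delta^\star\|_\Sigma^2\Big)$$
*with probability at least $1-C(\ell+1)e^{-cd}$. Knowledge of $\Sigma$ can be replaced by $Cnd$ unlabeled samples.*

Without this information, the linear dependence in Prop. 4 is necessary (App. V).

**Theorem 4 (Unknown covariance).** *Assume Hypothesis Q, fix $\gamma>0$, and let $n\le d^{2-\gamma}$. Every efficient estimator that sees only the labeled sample has risk at least $d^{-\gamma}\min\{1,Kd/n\}$ on $\mathcal C(K,1)$.*

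The zero update has risk at most one on $\mathcal C(K,r)$. Together with the results above, this determines the rates.

**Corollary 1 (Efficient minimax rates).** *Assume Hypothesis Q and $r=d^{o(1)}$. Up to factors $d^{o(1)}$, the smallest excess risk that an efficient estimator can guarantee on $\mathcal C(K,r)$ with probability $0.99$ is*

- *$\min\{1,\ \sqrt K\,rd/n,\ d^2/n\}$ if $\Sigma$ is known or $n\ge16d^2$;*
- *$\min\{1,\ Krd/n\}$ if $\Sigma$ is unknown and $n\le d^{2-\Omega(1)}$.*

For example, take $r=1$, $K=d$ and $n=d^{7/4}$. Exact LoRA has risk about $d^{-3/4}$ without knowing $\Sigma$. The best efficient risk is about $d^{-1/4}$ with unlabeled data and $d^{-o(1)}$ without it. Here the value of unlabeled data is computational.

### 3.3 Restricted conditioning

It is common to assume good conditioning only on low-rank matrices. Under that assumption the advantage over FFT disappears at a single point. Define
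$$\kappa^\star(r,R)=1+\frac{(1+\sqrt{R-r})^2}r .$$

**Theorem 5 (All or nothing).** *Fix $r\ge1$, $R\ge2r$ and $\kappa\ge1$. Consider all instances with $\sigma=1$, $\operatorname{rank}\Delta^\star\le r$ and* (R$_{\kappa,R}$)*, with no bound on the signal.*

*(a) If $\kappa<\kappa^\star(r,R)$, LoRA with weight decay has excess risk at most $C'd/n$ with high probability for $n\ge C'd$, where $C'=C'(r,R,\kappa)$.*

*(b) If $\kappa>\kappa^\star(r,R)$ and Hypothesis Q holds, then every efficient estimator, even one given $\Sigma$, has risk at least $d^{2-\gamma}/n$ for every fixed $\gamma>0$.*

The two parts are proved in App. II and App. V. For $r=1$ and $R=2$ the threshold is $\kappa^\star=5$. By Prop. 2, exact LoRA has risk $O(d/n)$ on both sides of it.

## 4 Related work

Generalization bounds for exact LoRA appear in [22] for linear maps and in [1] for rank-constrained empirical risk minimization. Malladi et al. [17] study fine-tuning as a kernel method, and Jang, Lee and Ryu [12] analyze the LoRA landscape in that regime.

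On the algorithmic side, our model is trace regression. The analyses of Candès and Plan [6] and Negahban and Wainwright [19] underlie Props. 2 and 4. To our knowledge, earlier polynomial-time risk bounds under (G$_K$) are at least linear in $K$ in the range where they beat FFT. Greedy methods also have rank guarantees that are at least linear in the restricted condition number [2]. The pilot in Thm. 3 is the one-step correction used for the debiased Lasso [13]. Sharp restricted isometry thresholds for nuclear-norm methods are given in [5, 20]. Our proof of Thm. 5(a) optimizes Maurey's sampling argument, which Lecué and Mendelson [15] used for sparse recovery under analogous assumptions.

On the hardness side, Zhang, Wainwright and Jordan [21] and Lin, Mirrokni and Woodruff [16] prove condition-number barriers for sparse regression. Both require a sparse output. A comparison with FFT needs lower bounds that allow outputs of any rank.

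The closest arguments are those of Buhai, Ding and Tiegel [4] and Kelner, Koehler, Meka and Rohatgi [14]. They derive hardness of sparse prediction from detecting a negative spike in a covariance matrix, a type of problem studied in [3]. The instance in Thm. 4 adapts their idea. That instance is easy once $\Sigma$ is known or $n\gg d^2$. Thms. 2 and 5 cover these cases through a different construction and the decoupling lemma.

## 5 Conclusion

For linearized fine-tuning, LoRA's statistical advantage is almost independent of conditioning. Under Hypothesis Q, an efficient algorithm loses a factor $\sqrt K$ of this advantage if the covariance is known or can be estimated. It loses a factor $K$ in the underdetermined regime with unknown covariance. Convex programs attain both rates.

**Limitations and future work.** The computational lower bounds are conditional, and Prop. 3 is evidence for Hypothesis Q rather than a proof of it. They concern worst-case Gaussian covariances and do not show that the features of any given network are hard. They match the upper bounds only for $r=d^{o(1)}$. Polynomially large ranks remain open, as does the window $d^{2-o(1)}\le n<16d^2$ with unknown covariance.

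# Appendix

## I Useful lemmas

Write $\mathcal Xh=(\langle X_i,h\rangle)_{i\le n}$ and $\Xi=\frac1n\sum_i\varepsilon_iX_i$. Given $\varepsilon$, the matrix $\Xi$ has the law of $\|\varepsilon\|X/n$ with $X\sim\mathcal N(0,\Sigma)$.

**Lemma 1 (Standard facts).**

*(a) Let $Z$ be a centered Gaussian $d\times d$ matrix with $\operatorname{Var}(u^\top Zv)\le b^2$ for all unit $u,v$. Then $\|Z\|\le Cb\sqrt d$ in expectation and with high probability.*

*(b) Let $\Gamma$ be a standard Gaussian matrix with $n$ rows. Let $\mathcal S$ be a set of unit vectors with Gaussian width $w=\mathbb E\sup_{x\in\mathcal S}\langle g,x\rangle$. With probability at least $1-2e^{-t^2/2}$, every $x\in\mathcal S$ satisfies $\big|\|\Gamma x\|-\sqrt n\big|\le1+w+t$.*

*(c) $\sum_i|\sigma_i(A)-\sigma_i(B)|\le\|A+B\|_*$.*

*(d) The total variation distance between $\mathcal N(m,V)$ and $\mathcal N(m',V)$ is at most $\|V^{-1/2}(m-m')\|$. The distance between $\mathcal N(0,I)$ and $\mathcal N(0,I+B)$ is at most $2\|B\|_F$.*

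Part (a) is a union bound over two $1/4$-nets of the sphere. Part (b) is Gordon's theorem [9] combined with Gaussian concentration. Part (c) is Mirsky's inequality [18] applied to $A$ and $-B$. Part (d) follows from Pinsker's inequality and [8].

Apply (b) to the whole sphere with $t=d/2$. For $d\ge2$ and $n\ge16d^2$, this gives with high probability
$$\tfrac14\Sigma\preceq\widehat\Sigma\preceq\tfrac94\Sigma.\tag{1}$$

**Proof of Proposition 3.** We follow the Hermite calculation of [3]. Put $b=1-d^{-6}$. Under $\mathcal N(0,1-b)$, the normalized Hermite polynomial of degree $2j$ has squared mean $\binom{2j}j4^{-j}b^{2j}$, and those of odd degree have mean zero. These squared means are the Taylor coefficients of $(1-b^2x)^{-1/2}$.

Hence the degree-$2j$ part of the likelihood ratio has squared norm
$$\binom{N/2+j-1}j\,b^{2j}\,\mathbb E\langle s,s'\rangle^{4j}\le\Big(\frac{eN}j\Big)^j\frac{(4j-1)!!}{d^{2j}}\le\Big(\frac{4ejN}{d^2}\Big)^j,$$
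where $s'$ is an independent copy of $s$ and $j\le N/2$. The sum over $1\le j\le\ell/2$ is $o(1)$. Cauchy–Schwarz gives the claim. ∎

## II Excess risk analysis for LoRA

**Proof of Proposition 2.** Let $\mathcal S=\{h:\operatorname{rank}h\le2r,\ \|h\|_\Sigma=1\}$. Its elements have Frobenius norm at most $\sqrt\kappa$, and any two satisfy
$$\|h-h'\|_\Sigma\le\|h-h'\|_*\le2\sqrt r\,\|h-h'\|_F .$$
The matrices of rank at most $2r$ in the Frobenius unit ball have covering numbers at most $(C/\delta)^{Crd}$ [6, Lemma 3.1]. Dudley's integral then bounds the width $w$ of $\Sigma^{1/2}\mathcal S$ by $w^2\lesssim rd\log(er\kappa)$.

Let $h=\widehat\Delta_{\rm LoRA}-\Delta^\star$. Lemma 1(b), optimality and Gaussian concentration give, in turn,
$$\tfrac14\|h\|_\Sigma^2\le\tfrac1n\|\mathcal Xh\|^2\le2\langle\Xi,h\rangle\lesssim\frac{\sigma(w+\sqrt d)}{\sqrt n}\,\|h\|_\Sigma .\qquad∎$$

**Lemma 2.** *Let $R>r$ and $2\le\kappa<\kappa^\star=\kappa^\star(r,R)$. Put $\rho=\sqrt{(\kappa-1)/(\kappa^\star-1)}$ and $g=(1-\rho)/(1+\rho)$. Assume* (R$_{\kappa,R}$)*, $\operatorname{rank}\Delta^\star\le r$ and $n\ge C\kappa rd/g^2$. For $\lambda=C\sigma\sqrt{d/n}/g$, with high probability*
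$$\mathcal E(\widehat\Delta_\lambda)\lesssim\frac{\sigma^2\kappa rd}{g^2n}.$$

*Proof.* Split any matrix as $h=h_1+h_2$, where $h_1$ consists of its top $r$ singular components. Put $e=\|h\|_\Sigma$, $k=R-r$, $L=\|h_2\|_*$ and $\nu=L/(1+\sqrt k)$. We first show that
$$\|h_1\|_*\le\rho L+\sqrt{2\kappa r}\,e.\tag{2}$$

This is immediate if $L=0$. Otherwise draw $E_1,\dots,E_k$ independently from the singular components $u_iv_i^\top$ of $h_2$, with probabilities $\sigma_i(h)/L$. Set
$$D=h_1+\nu k^{-1/2}\sum_jE_j .$$
Then $\operatorname{rank}D\le R$ and $\|D\|_F^2\ge\|h_1\|_F^2+\nu^2$. Also $\mathbb ED=h-\nu h_2/L$.

Let $z=\|h_2/L\|_\Sigma$. Since $\|E_j\|_\Sigma\le1$, we have $z\le1$ and
$$\mathbb E\|D\|_\Sigma^2\le(e+\nu z)^2+\nu^2(1-z^2)\le(e+\nu)^2 .$$
Using (R$_{\kappa,R}$) and $\kappa\ge2$,
$$\|h_1\|_F^2\le\kappa(e+\nu)^2-\nu^2\le\big(\sqrt{\kappa-1}\,\nu+\sqrt{2\kappa}\,e\big)^2 .$$
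Now $\|h_1\|_*\le\sqrt r\|h_1\|_F$ gives (2).

Take $h=\widehat\Delta_\lambda-\Delta^\star$. By Lemma 1(c) and (2),
$$\|\Delta^\star\|_*-\|\widehat\Delta_\lambda\|_*\le\|h_1\|_*-L\le-g\|h\|_*+2\sqrt{2\kappa r}\,e .$$
By Lemma 1(a), $\|\Xi\|\le\lambda g/2$ with high probability. Optimality of $\widehat\Delta_\lambda$ then yields
$$\frac1{2n}\|\mathcal Xh\|^2+\frac{\lambda g}2\|h\|_*\le2\lambda\sqrt{2\kappa r}\,e .$$

In particular, $h$ lies in the cone $\|h\|_*\le4\sqrt{2\kappa r}\,\|h\|_\Sigma/g$. By Lemma 1(a), the unit vectors $\Sigma^{1/2}h$ from this cone have width at most $C\sqrt{\kappa rd}/g$. Lemma 1(b) gives $\|\mathcal Xh\|^2\ge ne^2/4$, and so $e\le16\lambda\sqrt{2\kappa r}$. ∎

**Proof of Theorem 5(a).** Since $R\ge2r$, we have $\kappa^\star>2$. Apply Lemma 2 with $\max\{\kappa,2\}$. ∎

**Proof of Proposition 4.** For the upper bound, apply Lemma 2 with $\kappa=K$ and $R=r+\lceil4Kr\rceil$. Then $\rho\le1/2$.

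For the converse, take $\theta=e_1e_1^\top$, $\Sigma=\mathrm{Id}-(1-1/K)\,\theta\otimes\theta$ and $\Delta^\star=\sqrt K\theta$. The optimality condition is $\widehat\Sigma(\widehat\Delta_\lambda-\Delta^\star)=\Xi-\lambda B$, where $B$ is a subgradient of the nuclear norm at $\widehat\Delta_\lambda$. By (1),
$$\mathcal E\gtrsim\|\Xi-\lambda B\|_{\Sigma^{-1}}^2\ge\max\{\|\Xi-\lambda B\|_F^2,\ K\langle\Xi-\lambda B,\theta\rangle^2\}.$$
With high probability, $\|\Xi\|_F\ge d/(2\sqrt n)$ and $|\langle\Xi,\theta\rangle|\le\frac1{16}\sqrt{d/n}$.

If $\lambda\le\frac14\sqrt{d/n}$, then $\|B\|_F\le\sqrt d$ gives $\mathcal E\gtrsim d^2/n\ge Kd/n$.

For larger $\lambda$ we may assume $\mathcal E\le1/100$, so that $\|\widehat\Delta_\lambda/\sqrt K-\theta\|_F\le0.1$. The top singular pair of $\widehat\Delta_\lambda$ then satisfies $\|uv^\top-\theta\|_F\le0.3$. Since $\langle B,uv^\top\rangle=1$ and $\|B\|\le1$, we get $\langle B,\theta\rangle\ge1-0.3\sqrt2\ge1/2$. Hence $\mathcal E\gtrsim Kd/n$. ∎

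## III Excess risk analysis for the two-sided selector

**Lemma 3.** *Suppose $\Delta^\star$ is feasible for the selector, and let $h=\operatorname{Sel}(\widetilde\Delta,S,\lambda)-\Delta^\star$. Then*
$$\|h\|_*\le2\sum_i\min\{\sigma_i(\Delta^\star),2\sqrt K\lambda\},\qquad\|h\|_S^2\le2\lambda\|h\|_* .$$

*Proof.* Both points are feasible, so $\|Sh\|\le2\lambda$ and $\|h\|\le2\sqrt K\lambda$. The second claim follows from $\langle h,Sh\rangle\le\|h\|_*\|Sh\|$.

By Lemma 1(c) and minimality,
$$\sum_i|\sigma_i(\Delta^\star)-\sigma_i(h)|\le\|\Delta^\star+h\|_*\le\sum_i\sigma_i(\Delta^\star).$$
Substituting $|a-b|=a+b-2\min\{a,b\}$ gives the first claim. ∎

**Proof of Theorem 1.** Condition on features satisfying (1). The matrix $\widehat\Delta_{\rm FFT}-\Delta^\star$ is centered Gaussian with covariance $\frac{\sigma^2}n\widehat\Sigma^{-1}\preceq\frac{4K\sigma^2}n\mathrm{Id}$. Its image under $\widehat\Sigma$ has covariance $\frac{\sigma^2}n\widehat\Sigma\preceq\frac{9\sigma^2}{4n}\mathrm{Id}$.

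By Lemma 1(a), $\Delta^\star$ is feasible with high probability. Lemma 3 and $\Sigma\preceq4\widehat\Sigma$ give the risk bounds.

If $\operatorname{rank}\Delta^\star\le r$, then $\sum_{i>r}\sigma_i(\widehat\Delta)\le\|h\|_*\le4r\sqrt K\lambda$. For $k=\lceil\sqrt Kr\rceil$, the part removed by truncation therefore has squared $\Sigma$-norm at most
$$\sum_{i>r+k}\sigma_i(\widehat\Delta)^2\le\frac{\|h\|_*^2}k\le16\sqrt K\,r\lambda^2 .\qquad∎$$

**Proof of Theorem 3.** We describe one round. It starts from an estimate $\Delta_0$ and uses $m\ge Cd$ fresh samples. Put $h_0=\Delta^\star-\Delta_0$. The residuals $z_i=y_i-\langle X_i,\Delta_0\rangle$ have variance $v^2=\sigma^2+\|h_0\|_\Sigma^2$. The round returns $\operatorname{Sel}(\widetilde\Delta,\Sigma,\lambda)$, where
$$\widetilde\Delta=\Delta_0+\Sigma^{-1}\frac1m\sum_iz_iX_i,\qquad\lambda=\frac{C\sqrt d\,\|z\|}m .$$

Gaussian conditioning gives $X_i=z_i\Sigma h_0/v^2+X_i'$, where $X_i'$ is independent of $z_i$ and has covariance at most $\Sigma$. With $q=\|z\|^2/(mv^2)$,
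$$\widetilde\Delta-\Delta^\star=(q-1)h_0+\frac{\|z\|}m\Sigma^{-1}X',$$
where $X'$ is centered Gaussian with covariance at most $\Sigma$.

We have $\|\Sigma h_0\|\le v$ and $\|h_0\|\le\sqrt Kv$. With high probability,
$$|q-1|\le C\sqrt{d/m}\le\tfrac12,\qquad\|X'\|\le C\sqrt d,\qquad\|\Sigma^{-1}X'\|\le C\sqrt{Kd}.$$
So $\lambda\asymp v\sqrt{d/m}$, and $\Delta^\star$ is feasible if the constant in $\lambda$ is large enough. By Lemma 3, the new estimate has excess risk at most
$$\frac{C_1\sqrt K\,rd}m\big(\sigma^2+\mathcal E(\Delta_0)\big).$$

Start from zero and run $\ell$ rounds with $m=\lceil2C_1\sqrt Krd\rceil$. The risk is then at most $\sigma^2+2^{-\ell}\|\Delta^\star\|_\Sigma^2$. At least $n/2$ samples remain, and a last round on them gives the claim.

Finally, let $S$ be the empirical covariance of $Cnd$ unlabeled samples. Lemma 1(b) gives $\|\Sigma^{-1/2}S\Sigma^{-1/2}-\mathrm{Id}\|\le\sqrt{d/n}$ with high probability. Using $S$ in place of $\Sigma$ changes $(q-1)h_0$ to $(qS^{-1}\Sigma-\mathrm{Id})h_0$. This term still has $\Sigma$-norm $O(v\sqrt{d/m})$, so the same bounds hold. ∎

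## IV The decoupling lemma

Fix $\zeta\in(0,1/8)$ and let $N=\lfloor d^{2-\zeta}\rfloor$. An *experiment* consists of the following objects, all of polynomial size and efficiently samplable.

1. A vector $\xi\sim\mathcal N(0,V_0)$ in $\mathbb R^M$. Here $0\prec V_0\preceq I$ is a known diagonal matrix with at most $N$ diagonal entries below one.
2. Side randomness $\omega$, independent of $\xi$, which determines a matrix $A$ and an index $J\in[M]$.
3. An observation $y=A\xi+\varepsilon$, with independent standard Gaussian noise.
4. Independent standard Gaussian $d\times d$ matrices $Z_1,\dots,Z_M$, an independent $\theta=ss^\top$ with $s$ uniform on the sphere, and
$$H_t=Z_t+(\xi_t-\langle Z_t,\theta\rangle)\,\theta .$$

Thus $\langle H_t,\theta\rangle=\xi_t$. The experiment is *admissible* if, with probability $1-o(1)$,
$$\|AV_0\|_F^2=O(d^{1-4\zeta}),\qquad\|V_0^{-1}\|+\|A\|^2=O(d^3).\tag{3}$$

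**Lemma 4 (Decoupling).** *Assume Hypothesis Q. For an admissible experiment, every polynomial-time test has advantage $o(1)$ in distinguishing $(\omega,y,H)$ from $(\omega,y,Z)$.*

*Proof.* We receive $3N$ matrices $G_t$, which are either null or planted. Hypothesis Q applies to them because $3N\le d^{2-\zeta/2}$ for large $d$. We transform them in polynomial time so that, up to total variation $o(1)$, null inputs give $(\omega,y,Z)$ and planted inputs give $(\omega,y,H)$.

Sample $(\omega,y)$ from its marginal law and condition on it. The posterior of $\xi$ is $\mathcal N(m,V)$, with computable mean $m$ and covariance $V=(V_0^{-1}+A^\top A)^{-1}$. Moreover,
$$\mathcal I:=\mathbb E[\|m\|^2\mid\omega]=\operatorname{Tr}(V_0-V)=\operatorname{Tr}\big(V_0A^\top(I+AV_0A^\top)^{-1}AV_0\big)\le\|AV_0\|_F^2 .$$
By (3) and Markov's inequality, we may assume that
$$\mathcal I=O(d^{1-4\zeta}),\qquad\|m\|^2\le d^{1-3\zeta},\qquad\|V^{-1}\|=O(d^3).$$
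On planted inputs we must produce matrices whose components in $\theta^\perp$ are independent standard Gaussians. Their $\theta$-coordinates must be independent of these components and have law $\mathcal N(m,V)$.

*Step 1: Simplifying the posterior.* Form $\widetilde V$ by keeping the $2N$ smallest eigenvalues of $V$ and raising the others to one. Since $\operatorname{rank}(I-V_0)\le N$, Weyl's inequality gives
$$\lambda_{N+j}(I-V)\le\lambda_j(V_0-V)\le\mathcal I/j,$$
with eigenvalues in decreasing order. The squared changes thus sum to at most $\mathcal I^2/N=o(1)$.

Let $a=d^{-\zeta/2}$, and let $u$ be the unit vector in the direction of $\widetilde V^{1/2}m$ (arbitrary if $m=0$). Put
$$V'=\widetilde V^{1/2}(I-a^2uu^\top)\widetilde V^{1/2}.$$
By Lemma 1(d), $\mathcal N(m,V')$ is within total variation $o(1)$ of $\mathcal N(m,V)$. Also $\|V'^{-1}\|=O(d^3)$.

Now $I-V'=T_0T_0^\top$ and $m=T_0x$, where
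$$T_0=\big[(I-\widetilde V)^{1/2},\ \ a\widetilde V^{1/2}u\big],\qquad x=\big((I-\widetilde V)^{1/2}m,\ \ \|\widetilde V^{1/2}m\|/a\big).$$
The matrix $T_0$ has rank at most $2N+1$, and $\|x\|^2\le\|m\|^2/a^2\le d^{1-2\zeta}$.

Choose an orthonormal basis of the row space of $T_0$ whose first vector points along the projection of $x$. Express $T_0$ in this basis and pad with zero columns. This gives $T\in\mathbb R^{M\times(2N+1)}$ and $\nu\ge0$ such that
$$TT^\top=I-V',\qquad\nu Te_1=m,\qquad\nu^2\le d^{1-2\zeta}.\tag{4}$$

*Step 2: One equation with a prescribed right-hand side.* Let $Q=I_d/\sqrt d$, and put $b_t=\langle G_t,Q\rangle$ for $t\le N$. Draw $g\sim\mathcal N(0,1)$. Choose a unit vector $w\in\mathbb R^N$, depending only on $(b,g,\nu)$, with
$$\langle w,b\rangle=g-\nu\sqrt d .$$
Such a vector exists with probability $1-o(1)$, because $\nu\sqrt d\le d^{1-\zeta}=o(\sqrt N)$ and $\|b\|^2/N\to1$ in probability under both laws. Set
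$$W=\sum_{t\le N}w_tG_t+\nu I_d,\qquad\text{so that}\quad\langle W,Q\rangle=g .$$

In the null case, the components of the $G_t$ orthogonal to $Q$ are independent of $(b,g)$. Hence $W$ is standard Gaussian, up to the failure event above.

In the planted case, condition on $s$ and write $\langle G_t,\theta\rangle=d^{-3}z_t$, with $z_t$ standard Gaussian. Let $\beta=\langle Q,\theta\rangle=d^{-1/2}$ and $F=(Q-\beta\theta)/\sqrt{1-\beta^2}$. Then
$$\langle W,\theta\rangle=\nu+d^{-3}\sum_{t\le N}w_tz_t,\qquad\langle W,F\rangle=\frac{g-\beta\langle W,\theta\rangle}{\sqrt{1-\beta^2}} .$$
The component $W''$ orthogonal to $\theta$ and $F$ is standard Gaussian and independent of $g$. With probability $1-o(1)$, the matrix $W$ is therefore within Frobenius distance $O(d^{-3}\sqrt N)$ of
$$W^\circ=\nu\theta+\frac{g-\beta\nu}{\sqrt{1-\beta^2}}\,F+W'' .$$
Since $\beta\nu\le d^{-\zeta}$, the law of $W^\circ$ is within total variation $o(1)$ of the law of $\nu\theta$ plus a standard Gaussian on $\theta^\perp$.

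*Step 3: Mixing.* Let $\mathbf G=(W,G_{N+1},\dots,G_{3N})$, and let $\mathbf Z'$ be a list of $M$ fresh standard Gaussian matrices. Output $(\omega,y)$ together with
$$T\mathbf G+V'^{1/2}\mathbf Z',$$
where $T$ and $V'^{1/2}$ act on the list index. In the null case, (4) shows that this list is standard Gaussian for every value of $(\omega,y)$, up to the $o(1)$ error.

In the planted case, replace $W$ by $W^\circ$ and delete the $\theta$-components of $G_{N+1},\dots,G_{3N}$. Since $\|T\|\le1$, this moves $T\mathbf G$ by $O(d^{-3}\sqrt N)$ with probability $1-o(1)$. The independent noise $V'^{1/2}\mathbf Z'$ has inverse covariance of norm $O(d^3)$. By Lemma 1(d), the replacement costs total variation $O(d^{-3/2}\sqrt N)+o(1)=o(1)$.

After the replacement, and up to the error from Step 2, the components in $\theta^\perp$ are Gaussian with covariance $TT^\top+V'=I$. The $\theta$-coordinates are independent of them and have law $\mathcal N(\nu Te_1,V')=\mathcal N(m,V')$. By Step 1, this is the required law up to $o(1)$. ∎

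**Lemma 5 (Unpredictability).** *Assume Hypothesis Q. Consider an admissible experiment with $(V_0)_{JJ}=\eta^2$ and with $\|Ae_J\|\le1/\eta$ with probability $1-o(1)$. Let $\widehat\xi$ be computed in polynomial time from $(\omega,y,H)$. Then, for every $\delta=\delta(d)\to0$,*
$$\mathbb P\big(|\widehat\xi-\xi_J|\le\delta\eta\big)\to0 .$$

*Proof.* Call this probability $\pi_d$. Fix $L>0$ and append the row $Le_J^\top/\eta$ to $A$. The experiment stays admissible and gains an observation $y'=L\xi_J/\eta+\varepsilon'$.

Consider the test that computes $\widehat\xi$ without using $y'$, and accepts if $|L\widehat\xi/\eta-y'|\le1$. When it is given $H$, it accepts with probability at least $\frac23\pi_d-o(1)$.

When it is given $Z$, the conditional law of $\xi_J$ given the input used for $\widehat\xi$ is Gaussian. With probability $1-o(1)$ its variance satisfies
$$V_{JJ}\ge\frac1{(V^{-1})_{JJ}}=\frac1{\eta^{-2}+\|Ae_J\|^2}\ge\frac{\eta^2}2 .$$
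The test then accepts with probability at most $2/L+o(1)$. Lemma 4 gives $\limsup\pi_d\le3/L$, and $L$ is arbitrary. ∎

## V Lower bounds

Throughout, take $\zeta=\min\{\gamma/7,1/10\}$. For each theorem we build a random regression instance from an experiment, and obtain $\widehat\xi$ from the estimator's output $\widehat\Delta$. We then check that
$$\mathbb E\big[(\widehat\xi-\xi_J)^2\ \big|\ \Sigma,\Delta^\star,\widehat\Delta\big]\le\frac{\eta^2\,\mathcal E(\widehat\Delta)}B\tag{5}$$
for a suitable number $B$.

By Markov's inequality and Lemma 5 with $\delta=d^{-\zeta/4}$, inequality (5) implies $\mathbb P(\mathcal E\le d^{-\zeta}B)\to0$. If the random instance lies in the required class with probability $1-o(1)$, averaging gives a fixed instance with the same property.

**Proof of Theorem 2.** We may assume $K\le d^2$. Set
$$\eta^2=K^{-1/2},\qquad\mu^2=d^{-4\zeta}\min\{\sqrt K,\ Kd/n\}.$$
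Let $\omega$ consist of a standard Gaussian matrix $\Gamma\in\mathbb R^{n\times N}$ and an independent uniform $J\in[N]$. Take $M=N+n$ and
$$V_0=\operatorname{diag}(\eta^2I_N,\ I_n),\qquad A=\Big[\frac\mu{2d}\Gamma,\ \ \frac\mu{\sqrt K}I_n\Big].$$

With probability $1-o(1)$, we have $\|\Gamma\|_F^2\le2nN$ and $\|\Gamma e_J\|^2\le2n$. Hence
$$\|AV_0\|_F^2\le\frac{2n\mu^2}K\le2d^{1-4\zeta},\qquad\|A\|^2\le2n\mu^2\le2d^3,\qquad\|Ae_J\|^2\le\frac K{2d}\le\eta^{-2}.$$
Also $\|V_0^{-1}\|\le d$, so Lemma 5 applies.

Define
$$X_i=\frac1{2d}\sum_{t\le N}\Gamma_{it}H_t+\frac{H_{N+i}}{\sqrt K},\qquad\Sigma=\frac1{4d^2}\sum_{t\le N}H_t\otimes H_t+\frac{\mathrm{Id}}K,\qquad\Delta^\star=\mu\theta .$$
Then $\langle X_i,\Delta^\star\rangle=(A\xi)_i$. Given $\theta$ and $H_1,\dots,H_N$, the matrices $H_{N+i}$ are independent standard Gaussians. So the pairs $(X_i,y_i)$ are exactly a sample from the model $(\Sigma,\Delta^\star)$ with $\sigma=1$. Both the sample and $\Sigma$ are computable from $(\omega,y,H)$.

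Given $\theta$, the $H_t$ are independent Gaussians with covariance at most $\mathrm{Id}$, and $N=o(d^2)$. By Lemma 1(b), $\sum_{t\le N}H_t\otimes H_t\preceq2d^2\,\mathrm{Id}$ with probability $1-o(1)$. Since $K\ge2$, this gives (G$_K$). With probability $1-o(1)$ we also have
$$\|\Delta^\star\|_\Sigma^2=\mu^2\Big(\frac1{4d^2}\sum_{t\le N}\xi_t^2+\frac1K\Big)\le\frac{2\mu^2}{\sqrt K}\le1 .$$
Thus the instance lies in $\mathcal C(K,1)$.

Put $\widehat\xi=\langle H_J,\widehat\Delta\rangle/\mu$. Averaging over $J$,
$$\mathbb E_J(\widehat\xi-\xi_J)^2=\frac1{N\mu^2}\sum_{t\le N}\langle H_t,\widehat\Delta-\Delta^\star\rangle^2\le\frac{4d^2}{N\mu^2}\,\mathcal E(\widehat\Delta).$$
This is (5) with
$$B=\frac{\eta^2\mu^2N}{4d^2}\asymp d^{-5\zeta}\min\{1,\sqrt Kd/n\}.$$
Since $6\zeta<\gamma$, the theorem follows. ∎

**Proof of Theorem 4.** We may assume $K\le d$, because the claimed bound does not change for larger $K$. Take $M=n+1$, which is at most $N$ for large $d$. Set $J=n+1$ and
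$$\eta^2=1/K,\qquad V_0=\eta^2I_M,\qquad\mu^2=d^{-4\zeta}\min\{K,\ K^2d/n\},\qquad A=[\mu I_n,\ 0].$$
Then $\|AV_0\|_F^2=n\mu^2/K^2\le d^{1-4\zeta}$, $\|V_0^{-1}\|+\|A\|^2\le2d$ and $Ae_J=0$. So Lemma 5 applies.

Given $\theta$, the pairs $(H_i,y_i)_{i\le n}$ are a sample from the model
$$\Sigma=\mathrm{Id}-(1-1/K)\,\theta\otimes\theta,\qquad\Delta^\star=\mu\theta,$$
which lies in $\mathcal C(K,1)$. The matrix $H_{n+1}$ is a fresh feature. Therefore $\widehat\xi=\langle H_{n+1},\widehat\Delta\rangle/\mu$ satisfies (5) with $B=\mu^2/K=d^{-4\zeta}\min\{1,Kd/n\}$. ∎

The next lemma identifies a quadratic form that attains the threshold $\kappa^\star$.

**Lemma 6.** *Let $d\ge R\ge2r$ and $k=R-r$, and let $P$ be an orthogonal projector of rank $r$. Put*
$$b=\frac{1+\sqrt k}{R+\sqrt k},\qquad\alpha=\frac r{R+\sqrt k},\qquad\Phi(h)=\|h\|_F^2-\frac{\langle h,P\rangle^2}r+b(\operatorname{Tr}h)^2 .$$
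*Then $\Phi(h)\le(1+b)\|h\|_F^2$ if $h$ has rank one, and $\Phi(h)\ge\alpha\|h\|_F^2$ if $h$ has rank at most $R$. Moreover, $(1+b)/\alpha=\kappa^\star(r,R)$.*

*Proof.* The upper bound holds because $|\operatorname{Tr}h|\le\|h\|_F$ at rank one. The last identity is a direct computation.

For the lower bound, choose a rank-$R$ orthogonal projector $U$ with $Uh=h$. Put $D=UP/\sqrt r$ and $q=\|D\|_F^2\in[0,1]$. Then $\langle D,U\rangle=\sqrt r\,q$ and
$$\|h\|_F^2-\Phi(h)=\langle h,(D\otimes D-b\,U\otimes U)h\rangle .$$
The nonzero eigenvalues of this operator are roots of
$$f_q(x)=x^2-(q-bR)x-bq(R-rq).$$

Let $x_0=1-\alpha>0$. Substitution gives $f_1(x_0)=\alpha^2-(1+bR)\alpha+br=0$. Also $\partial_qf_q(x_0)=-x_0-b(R-2rq)<0$, so $f_q(x_0)\ge0$ for all $q\in[0,1]$. Since $f_q(0)\le0$, both roots are at most $x_0$. ∎

**Proof of Theorem 5(b).** We run the experiment in dimension $p=\lfloor d/r\rfloor$. Take $M=N=\lfloor p^{2-\zeta}\rfloor$ and
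$$\eta^2=p^{-3/2},\qquad V_0=\eta^2I_N,\qquad A=\frac\Gamma{\eta\sqrt{2n}},$$
with $\Gamma$ and $J$ as in the proof of Theorem 2. With probability $1-o(1)$,
$$\|AV_0\|_F^2\le N\eta^2\le\sqrt p,\qquad\|A\|^2\lesssim\eta^{-2}(1+N/n)\lesssim p^{5/2},\qquad\|Ae_J\|\le1/\eta .$$
So Lemma 5 applies.

Let $\iota(Y)=r^{-1/2}\operatorname{diag}(Y,\dots,Y,0)$, with $r$ copies of $Y$. This is an isometry from $\mathbb R^{p\times p}$ into $\mathbb R^{d\times d}$, and $\iota(\theta)=P/\sqrt r$ for a rank-$r$ projector $P$. Draw fresh standard Gaussian matrices $Z_i'$ and scalars $g_i$. With $b$ from Lemma 6, set
$$X_i=(\mathrm{Id}-\iota\iota^*)Z_i'+\frac1{\sqrt N}\sum_t\Gamma_{it}\,\iota(H_t)+\sqrt b\,g_iI_d,\qquad\Delta^\star=\mu\,\iota(\theta),\qquad\mu^2=\frac N{2n\eta^2}.$$

Then $\langle X_i,\Delta^\star\rangle=(A\xi)_i+\mu\sqrt{br}\,g_i$. The labels $y_i+\mu\sqrt{br}\,g_i$ are computable and, given $(\theta,H)$, follow the model exactly. The covariance is also computable. With $Y=\iota^*h$, it is given by
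$$\|h\|_\Sigma^2=\|h\|_F^2-\|Y\|_F^2+\frac1N\sum_t\langle H_t,Y\rangle^2+b(\operatorname{Tr}h)^2.\tag{6}$$

We check its conditioning. If $\operatorname{rank}h\le R$, then $Y^\perp=Y-\langle Y,\theta\rangle\theta$ has rank at most $rR+1$, and
$$\langle H_t,Y\rangle=\langle Z_t,Y^\perp\rangle+\xi_t\langle Y,\theta\rangle .$$
Unit matrices of that rank have Gaussian width $O(\sqrt p)=o(\sqrt N)$, and $\|\xi\|^2/N\to0$ in probability. By Lemma 1(b), with probability $1-o(1)$ and uniformly over such $h$,
$$\frac1N\sum_t\langle H_t,Y\rangle^2=\|Y^\perp\|_F^2+o(1)\|h\|_F^2 .$$
Substituting into (6) gives $\|h\|_\Sigma^2=\Phi(h)+o(1)\|h\|_F^2$.

Since $\kappa>(1+b)/\alpha$, we may fix a constant strictly between $1+b$ and $\alpha\kappa$. Dividing $\Sigma$ by this constant gives (R$_{\kappa,R}$). The corresponding rescaling of features and updates leaves all labels and risks unchanged.

Finally, in the original scaling, put $\widehat\xi=\langle H_J,\iota^*\widehat\Delta\rangle/\mu$. By (6), it satisfies (5) with $B=\mu^2\eta^2=N/(2n)$. Since $r$ is fixed, $p^{-\zeta}B\ge d^{2-\gamma}/n$ for large $d$. ∎

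**Proof of Proposition 5.** Given input vectors $a_1,\dots,a_N$, set
$$H_t=\frac{d\,a_ta_t^\top}{\|a_t\|^2}-I_d,\qquad\xi_t=\frac d{\|a_t\|^2}-1,\qquad\mu^2=\frac{d^{1-\zeta}}n .$$
Draw a standard Gaussian $\Gamma\in\mathbb R^{n\times N}$ and a uniform $J\in[N]$. Run the estimator on
$$\Sigma=\sum_tH_t\otimes H_t,\qquad X_i=\sum_t\Gamma_{it}H_t,\qquad y=\mu\Gamma\xi+\varepsilon .$$
Accept if $|\langle H_J,\widehat\Delta\rangle/\mu-\xi_J|\le d^{-1/2-\zeta/4}$.

In the planted case, let $s$ be the hidden direction and put $\theta=ss^\top$. The differences
$$\langle H_t,\theta\rangle-\xi_t=\frac{d\,(\langle a_t,s\rangle^2-1)}{\|a_t\|^2}$$
have squared sum $O(Nd^{-6})$ with probability $1-o(1)$. Since $n\mu^2Nd^{-6}\to0$, Lemma 1(d) puts the data within total variation $o(1)$ of a sample with $\Delta^\star=\mu\theta$. On the event $\mathcal E\le d^{-1-\zeta}\mu^2N$, Markov's inequality shows that the test accepts with probability $1-o(1)$.

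In the null case, lengths and directions of Gaussian vectors are independent. So $\xi_J$ is independent of all the $H_t$ and of the other $\xi_t$, and $\sqrt d\,\xi_J$ converges in law to $\mathcal N(0,2)$. Since $n\mu^2/d\to0$, deleting the contribution of $\xi_J$ to $y$ changes the joint law by $o(1)$ in total variation. After this deletion, $\xi_J$ is independent of the estimator's input, so the test accepts with probability $o(1)$.

By the assumed hardness, the event $\mathcal E\le d^{-1-\zeta}\mu^2N$ has probability $o(1)$. This threshold is of order $d^{2-3\zeta}/n$, which exceeds $d^{2-\gamma}/n$ for large $d$. ∎
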